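# Factored Bandits with Additive Dependence on κ

Claude

*Autonomous unpublished manuscript*

## Abstract

In a factored bandit an action is a tuple of atomic actions, and each factor has one atomic action that is best whatever the rest of the tuple is. Zimmert and Seldin proved a regret bound of order $\kappa H\log T$, where $H$ is the sum of the inverse atomic gaps and $\kappa$ measures how far the regret of an action can exceed the sum of its atomic gaps. They asked whether an efficient algorithm can avoid the factor $\kappa$. We give an anytime algorithm with regret $O(H(\kappa+\log T))$ whose time per round and memory are linear in the number of atomic actions. A matching lower bound shows that both terms are necessary. A variant keeps this guarantee and also attains the exact asymptotic constant on additive Gaussian instances. As a by-product, we improve the stochastic regret bound for bandits with decoupled exploration and exploitation.

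## 1 Introduction

We study *factored bandits*, a model due to Zimmert and Seldin [1] in which the learner sets $L$ parameters and receives a single noisy reward. Take a processing pipeline with $L$ stages, each with a few possible configurations. Every stage has a configuration that is preferable no matter how the others are set, but the way the stages interact is unknown. The pipeline may, for example, absorb one badly configured stage almost unharmed and break down under two.

Such interactions are measured by a constant $\kappa\ge1$. The Temporary Elimination Algorithm (TEA) of [1] has a regret bound of order $\kappa H\log T$, whereas the lower bound in [1] is $2H\log T$. The difference can be large. Suppose that each badly configured stage costs $\gamma$, and that a further $1/2$ is lost once there are two of them. Then $\kappa=1+1/(4\gamma)$, so the two bounds scale with $\gamma^{-2}$ and $\gamma^{-1}$. Zimmert and Seldin expected that $\kappa$ could be removed, and left open whether this is possible at a reasonable computational cost.

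More general models answer the question only in the limit. Algorithms for structured bandits [2] and unimodal bandits [3, 4, 5] have a coefficient of $\log T$ that is free of $\kappa$. However, their finite-time bounds grow with the number of composite actions, which is exponential in $L$.

Our contributions are the following.

1. We give an algorithm with regret $O(H(\kappa+\log T))$ for every $T$. It needs no knowledge of $T$, $\kappa$ or the gaps, and it runs in linear time per round.
2. We show that the coefficient of $\log T$ depends only on the gaps measured at the optimal action. With a verification step added, it equals the asymptotic constant of the best unimodal algorithms, and no exponential term appears.
3. We prove that $H(\kappa+\log T)$ is the minimax rate up to a universal constant. Thus $\kappa$ can be removed from the logarithmic term, but not from the bound altogether.
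4. We obtain regret $O(\sum_a 1/\delta(a))$ for decoupled bandits with gaps $\delta(a)$. This improves the best bound known to us by a factor of up to $\sqrt K$ for $K$ arms.

Section 2 fixes the setting and Section 3 describes the algorithms. Section 4 contains the upper and lower bounds. Section 5 relates them to earlier results, and Section 6 discusses what remains open.

## 2 Problem Setting

### 2.1 Factored bandits

The model is that of [1]. The action set is $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^L$, with $K_\ell=|\mathcal A^\ell|\ge2$ and $N=\sum_\ell K_\ell$. In round $t$ the learner plays $\mathbf A_t$ and observes a fresh sample $r_t$ from the reward distribution of that action. The distribution of action $\mathbf a$ has mean $\mu(\mathbf a)\in[-1,1]$ and 1-sub-Gaussian noise.

We write $(a,\mathbf b_{-\ell})$ for $\mathbf b$ with its $\ell$-th coordinate replaced by $a$. *Uniform identifiability* requires an action $\mathbf a^*$ such that
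$$\Delta_\ell(a):=\min_{\mathbf b}\big[\mu(a^*_\ell,\mathbf b_{-\ell})-\mu(a,\mathbf b_{-\ell})\big]>0\qquad\text{for all }\ell\text{ and all }a\ne a^*_\ell .$$
Put $\Delta_\ell(a_\ell^*)=0$ and $\Delta(\mathbf a)=\mu(\mathbf a^*)-\mu(\mathbf a)$. The pseudo-regret is $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\Delta(\mathbf A_t)$. Changing one coordinate at a time shows that $\Delta(\mathbf a)\ge\sum_\ell\Delta_\ell(a_\ell)$. We let $\kappa\ge1$ be any constant with
$$\Delta(\mathbf a)\le\kappa\sum_\ell\Delta_\ell(a_\ell)\qquad\text{for all }\mathbf a.\tag{1}$$

The *local gaps* are $\Gamma_\ell(a)=\Delta(a,\mathbf a^*_{-\ell})\ge\Delta_\ell(a)$. Define
$$H=\sum_\ell\sum_{a\ne a_\ell^*}\frac1{\Delta_\ell(a)},\qquad H^*=\sum_\ell\sum_{a\ne a_\ell^*}\frac1{\Gamma_\ell(a)} .$$
Then $H^*\le H$, every nonzero gap lies in $[1/H,2]$, and $N\le4H$.

Throughout, $C$ is a universal constant that may change from line to line. We write $\mathbb E_t$ for expectation conditioned on the history $\mathcal F_{t-1}$ before round $t$.

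### 2.2 Decoupled bandits

Each factor will face a version of the decoupled bandit game of [6]. There are $K\ge2$ arms. In round $t$ the learner announces two distributions $p_t$ and $q_t$, draws $X_t\sim p_t$, and observes $Y_t$ with
$$\mathbb E_t[Y_t\mid X_t=a]=m_t(a),\qquad \mathbb E_t[Y_t^2\mid X_t=a]\le1 .\tag{2}$$
The vector $m_t$ may depend arbitrarily on the past. We assume that some fixed arm $*$ satisfies
$$g_t(a):=m_t(*)-m_t(a)\ge\delta(a)>0\qquad\text{for all }t\text{ and all }a\ne * .$$
In the usual decoupled game only $\langle q_t,g_t\rangle$ counts as regret. We need to control $\langle p_t,g_t\rangle$ as well.

## 3 Algorithms

A learner for a single factor measures its regret against whatever the other factors play. These individual regrets need not add up to the true regret. If three stages of our pipeline are misconfigured, repairing any one of them gains only $\gamma$, and the loss of $1/2$ is attributed to none of them.

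The Shapley Interpolation Algorithm (SIA, Algorithm 1) corrects this attribution. It runs one Probe-and-Anchor Module (PAM, Algorithm 3) per factor. Each module proposes an exploratory arm, the *probe*, and a conservative arm, the *anchor*. SIA mixes the probes into the anchors at a random rate shared by all factors. The feedback is weighted so that each module sees its marginal effect averaged uniformly over this rate. As in Owen's formula for the Shapley value [7], these averaged effects add up to the difference between anchors and probes. A related reweighting along a segment is used in non-oblivious submodular maximization [8].

> **Algorithm 1: SIA.** Create a PAM for each $\mathcal A^\ell$. In round $t=1,2,\dots$:
>
> 1. Independently for each $\ell$, draw a probe $X^\ell_t\sim p_t^\ell$ and an anchor $B_t^\ell\sim q_t^\ell$. Let $\mathbf B_t=(B_t^\ell)_\ell$.
> 2. Draw $U_t$ uniformly from $(0,1]$, and then independent coins $I_t^\ell\sim\mathrm{Bernoulli}(U_t^2)$.
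> 3. In factor $\ell$ play $X_t^\ell$ if $I_t^\ell=1$, and $B_t^\ell$ otherwise. Observe $r_t$.
> 4. Update module $\ell$ with $X_t^\ell$ and $Y_t^\ell=I_t^\ell\, r_t/(\sqrt2\,U_t)$.

**Verification.** SIA alone attains the optimal rate. To sharpen the leading constant, Algorithm 2 pauses SIA for as long as a candidate action can be certified against its *neighbors*, the actions that differ from it in exactly one coordinate. Comparing with neighbors is the principle of unimodal bandits [3], and the separation of search from verification follows Karnin [9].

> **Algorithm 2: Verified SIA.** Start without a candidate. In epoch $j=1,2,\dots$ do one of the following.
>
> - *If there is no candidate,* run SIA for $2^j$ further rounds. If $j\in\{1,2,4,8,\dots\}$, adopt the anchor $\mathbf B_t$ of a uniformly random one of these rounds as the candidate $\mathbf c$.
> - *If there is a candidate $\mathbf c$,* play it $2^j$ times. Let $\bar r_j$ be the average of these rewards and set $\mathrm{LCB}_j=\bar r_j-\sqrt{2j/2^j}$. For a neighbor $\mathbf b$ played $n$ times since the adoption of $\mathbf c$, with average reward $\hat\mu_n(\mathbf b)$, set
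> $$\mathrm{UCB}_j(\mathbf b)=\hat\mu_n(\mathbf b)+\sqrt{2\log(2^jj^2n^2)/n}\qquad(\infty\text{ if }n=0).$$
> While some neighbor has $\mathrm{UCB}_j\ge\mathrm{LCB}_j$, play such a neighbor, for at most $2^j$ rounds in total. If one still exists afterwards, discard $\mathbf c$.

### 3.1 PAM

> **Algorithm 3: PAM.** Let $p_1$ be uniform on $K$ arms. For $t\ge0$ put $n_t=t+32K$, $\eta_t=1/(4\sqrt{n_t})$ and $\theta_t=4/n_t$. In round $t$:
>
> 1. Announce $p_t$ and $q_t(a)=p_t(a)^{3/2}/Z_t$, where $Z_t=\sum_bp_t(b)^{3/2}$.
> 2. Given $(X_t,Y_t)$, let $\zeta_t$ be $\eta_tY_t/\sqrt{p_t(X_t)}$ clipped to $[-\frac14,\frac14]$.
> 3. With $e_a$ the $a$-th unit vector, set
> $$p_{t+1}=p_t+\theta_t(p_t-q_t)+\zeta_t\,p_t(X_t)\,(e_{X_t}-q_t).$$

The update is a clipped variant of TS-Prod [10], which linearizes Tsallis-INF [11]. The term with $\theta_t$ stabilizes the update as in [10]. It also offsets the clipping bias, much like the bonus used in [12]. The relation $q_t\propto p_t^{3/2}$ appears in the decoupled algorithm of Rouyer and Seldin [13]. They update $q_t$ and derive $p_t$ from it, whereas PAM updates $p_t$ and derives $q_t$.

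Algorithms 1 and 2 store $O(N)$ numbers and use $O(N)$ elementary operations per round.

## 4 Analysis

We begin with the guarantee for a single module. From it we derive the regret bounds for the two algorithms, and we close with the lower bound.

### 4.1 Upper bounds for the probes and anchors of PAM

**Theorem 1.** *In the game of Section 2.2, PAM produces valid distributions. For every bounded stopping time $\tau$,*
$$\mathbb E\sum_{t\le\tau}\langle p_t,g_t\rangle\le184K+33^2\;\mathbb E\sum_{t\le\tau}\sum_{a\ne*}\frac1{t\,g_t(a)} .\tag{3}$$
*Moreover,*
$$\mathbb E\sum_{t=1}^\infty\langle q_t,g_t\rangle\le92K+10\cdot66^2\sum_{a\ne*}\frac1{\delta(a)} .\tag{4}$$

*Proof sketch* (the full proof is in Appendix B).

**Step 1.** We bound the first two moments of the relative change of $p_t$.

**Step 2.** We track the potentials $p_t(*)^{-1/2}-1$ and $\sum_a\sqrt{p_t(a)}-1$. Their sum is a Bregman divergence of the Tsallis entropy, and its drift controls the regret of $p_t$. The drift of the first potential alone controls the regret of $q_t$.

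**Step 3.** We apply the self-bounding technique [11, 14] to both drift inequalities. For $q_t$ the remainders are summable, and Lemma 1 bounds their sum.

### 4.2 Regret upper bound for SIA

**Theorem 2.** *For every factored bandit with uniformly identifiable best arms and every $T\ge1$, SIA satisfies*
$$\mathrm{Reg}_T\le C\Big(\kappa H+H\log\big(1+\min\{T,H\}\big)+H^*\log T\Big).$$
*In particular,*
$$\mathrm{Reg}_T\le C\,H(\kappa+\log T).$$

The only property of the noise used in the proof is that its variance is at most 1.

*Proof.* Fix a round $t$. For $s\in[0,1]$, let $F(s)$ be the expectation of $\mu$ when the coordinates are drawn independently from the laws $sp_t^\ell+(1-s)q_t^\ell$. Let $F^\ell(s,a)$ be the same expectation with coordinate $\ell$ fixed to $a$. Uniform identifiability gives $F^\ell(s,a_\ell^*)-F^\ell(s,a)\ge\Delta_\ell(a)$ for every $s$. Hence
$$\bar g_t^\ell(a):=\int_0^1\big[F^\ell(s,a^*_\ell)-F^\ell(s,a)\big]\,ds\ \ge\ \Delta_\ell(a).$$

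**Step 1: the feedback is admissible.** Given the past and $U_t=y$, the coordinates of $\mathbf A_t$ are independent and have the above laws with $s=y^2$. The conditional second moment of $r_t$ is at most 2. Therefore
$$\mathbb E_t[Y^\ell_t\mid X_t^\ell=a]=\int_0^1y^2\,\frac{F^\ell(y^2,a)}{\sqrt2\,y}\,dy=\frac1{\sqrt8}\int_0^1F^\ell(s,a)\,ds,$$
$$\mathbb E_t[(Y^\ell_t)^2\mid X_t^\ell=a]\le\int_0^1y^2\,\frac{2}{2y^2}\,dy=1 .$$
So Theorem 1 applies to module $\ell$ with $g_t=\bar g_t^\ell/\sqrt8$ and $\delta=\Delta_\ell/\sqrt8$.

**Step 2: decomposing the regret.** By the product rule,
$$-F'(s)=\sum_\ell\big\langle q_t^\ell-p_t^\ell,\,F^\ell(s,\cdot)\big\rangle\le\sum_\ell\Big[F^\ell(s,a_\ell^*)-\big\langle p^\ell_t,F^\ell(s,\cdot)\big\rangle\Big].$$
The right-hand side is nonnegative, so its integral over any interval $[0,s]$ is at most its integral over $[0,1]$. Thus $F(0)-F(s)\le\sum_\ell\langle p_t^\ell,\bar g^\ell_t\rangle$ for all $s$. Since $\mathbb E_t\mu(\mathbf B_t)=F(0)$ and $\mathbb E_t\mu(\mathbf A_t)=\mathbb E_tF(U_t^2)$, we get
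$$\mathbb E_t\Delta(\mathbf A_t)\le\mathbb E_t\Delta(\mathbf B_t)+\sum_\ell\langle p_t^\ell,\bar g_t^\ell\rangle .\tag{5}$$

**Step 3: summing over rounds.** The constant $\kappa$ is needed only for the anchors. By (1), (4) and $N\le4H$,
$$\mathbb E\sum_{t=1}^\infty\Delta(\mathbf B_t)\le\kappa\sum_\ell\mathbb E\sum_{t=1}^\infty\langle q^\ell_t,\bar g_t^\ell\rangle\le C\kappa H.\tag{6}$$
Let $H_t=\sum_\ell\sum_{a\ne a^*_\ell}1/\bar g_t^\ell(a)$, so that $H_t\le H$. Combining (3), (5) and (6) gives, for every bounded stopping time $\tau$,
$$\mathbb E\sum_{t\le\tau}\Delta(\mathbf A_t)\le C\kappa H+C\,\mathbb E\sum_{t\le\tau}\frac{H_t}{t}\le C\kappa H+CH\,\mathbb E\log(1+\tau).\tag{7}$$
Taking $\tau=T$ proves the second bound of the theorem.

**Step 4: local gaps.** Let $\rho_t=\sum_\ell\big(2-p_t^\ell(a_\ell^*)-q_t^\ell(a_\ell^*)\big)$. Suppose $\rho_t\le\frac12$. Then, for every $s$, all coordinates other than $\ell$ are optimal with probability at least $\frac12$, so $\bar g_t^\ell(a)\ge\Gamma_\ell(a)/2$. In all cases, therefore,
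$$H_t\le2H^*+H\min\{1,2\rho_t\}.$$
All nonzero gaps are at least $1/H$, so Theorem 1 gives $\sum_{t\le n}\mathbb E\rho_t\le CH^2(1+\log n)$. Grouping the rounds into blocks $2^j\le t<2^{j+1}$ yields
$$\sum_{t\le T}\frac{\mathbb E\min\{1,2\rho_t\}}{t}\le\sum_{j\ge0}\min\big\{1,\,CH^2(j+1)2^{-j}\big\}\le C\log(1+H).$$
The left-hand side is also at most $1+\log T$. Substituting into the middle expression of (7) proves the first bound. ∎

### 4.3 Verified SIA

**Theorem 3.** *Verified SIA satisfies $\mathrm{Reg}_T\le CH(\kappa+\log T)$ for every $T\ge1$, and*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\le2H^*\le2H .$$

The proof is in Appendix C. For additive means $\mu(\mathbf a)=\mu(\mathbf a^*)-\sum_\ell\Delta_\ell(a_\ell)$ in $(-1,1)$ and standard Gaussian noise, every consistent algorithm has $\liminf\mathrm{Reg}_T/\log T\ge2H$ [1, Section 4.4]. Theorem 3 matches this bound, including the constant.

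### 4.4 Lower bound

Let $\mathcal C$ be the class of instances with $L$ factors of size $K$ and standard Gaussian noise that satisfy (1) and have $\Delta_\ell(a)\ge\gamma$ for all $a\ne a_\ell^*$. Every such instance has $H\le\bar H:=L(K-1)/\gamma$.

**Theorem 4.** *There are universal constants $c,C_0>0$ with the following property. Let $K\ge2$, $\kappa\ge1$, $L\ge C_0\log(\kappa K)$ and $0<\gamma\le1/(2\kappa L)$. Then every algorithm, even one that knows $\kappa$, $\gamma$ and $T$, satisfies*
$$\sup_{\mathcal C}\mathrm{Reg}_T\ge c\,\kappa\bar H\quad\text{if }T\ge K/\gamma^2,\qquad\qquad\sup_{\mathcal C}\mathrm{Reg}_T\ge c\,\bar H(\kappa+\log T)\quad\text{if }T\ge\bar H^4 .$$

*Proof sketch* (the full proof is in Appendix D). We take an additive instance with a random optimal action and add a bonus of $(\kappa-1)L\gamma/4$ to all actions with at least $3L/4$ correct coordinates. Without the bonus, each of the first $\Theta(K/\gamma^2)$ actions has probability $e^{-\Omega(L)}$ of lying in this region (Lemma 3). The bonus is therefore unlikely to be discovered during these rounds, and a constant fraction of them cost $\Omega(\kappa L\gamma)$ each.

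**The κ-gap.** By Theorems 2 and 4, the minimax regret of $\mathcal C$ is $\Theta(\bar H(\kappa+\log T))$ in the stated range. Now take $K=2$, $L=\lceil C_0\log2\kappa\rceil$, $\gamma=1/(2\kappa L)$ and $T=\lceil\bar H^4\rceil$. Then $\log T=O(\log2\kappa)$, while the regret is $\Omega(\kappa\bar H)$. Hence no algorithm, whatever its running time, satisfies $\mathrm{Reg}_T\le CH\log T$ on all instances.

## 5 Comparison to Prior Work

### 5.1 Factored and unimodal bandits

The bound for TEA [1, Theorem 2] is of order at least $\kappa H\log T$. Theorem 2 improves it by a factor of order at least $\min\{\kappa,\log T\}$. The memory and worst-case time per round also drop from $O(\sum_\ell K_\ell^2)$ to $O(\sum_\ell K_\ell)$.

Every suboptimal action of a factored bandit has a strictly better neighbor, so the problem is unimodal on the Hamming graph. Trinh et al. [4] used this observation for rank-1 bandits. For Gaussian noise, IMED-UB [5, Corollary 6] therefore attains the asymptotic constant $2H^*$, and we do not claim that constant as new. However, IMED-UB starts by playing all $\prod_\ell K_\ell$ actions, and its finite-time bound has a term for each of them. The bound for OSUB [3] likewise grows with the number of actions. Theorem 3 reaches the constant $2H^*$ together with a finite-time bound of the minimax order.

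In a rank-1 bandit with positive means $\bar u\bar v$, the bound for TEA uses the row gaps $(\bar u^*-\bar u)\min_v\bar v$. Our coefficient of $\log T$ uses the larger gaps $(\bar u^*-\bar u)\max_v\bar v$. Our horizon-free terms still depend on the smaller ones.

### 5.2 Decoupled bandits

Rouyer and Seldin [13] proved time-independent stochastic regret $O(K/\min_a\delta(a))$ together with adversarial regret $O(\sqrt{KT})$. Kim, Lee and Oh [15] obtain these rates without solving an optimization problem. The best stochastic bound known to us is $O\big(\sqrt{K\sum_{a\ne*}\delta(a)^{-2}}\big)$, due to Jin, Liu and Luo [16].

The bound (4) is $O(\sum_{a\ne*}1/\delta(a))$. By Cauchy–Schwarz this is never of larger order, and it is smaller by a factor of order $\sqrt K$ when one small gap dominates. The adversarial guarantee is retained. Inequality (12) below does not use the gap assumption, and it bounds the regret of $q_t$ against any fixed arm by $46K+66\sqrt{KT}$.

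## 6 Discussion

We have shown that interactions between factors cost $\kappa H$ once, rather than $\kappa H$ for every doubling of the horizon. This cost is unavoidable in the worst case, and a linear-time algorithm attains it.

Several questions remain. Our finite-time constants are large and have not been optimized, and we have not evaluated the algorithms empirically. Theorem 4 needs $L$ to be at least logarithmic in $\kappa K$ and $\kappa\le1/(2L\gamma)$, so a smaller additive term may be possible outside this range. Finally, on non-additive instances the instance-optimal asymptotic constant of [2] can be smaller than $2H^*$. We do not know whether it can be attained with polynomial time and memory.

## References

[1] J. Zimmert and Y. Seldin. Factored bandits. NeurIPS, 2018.

[2] R. Combes, S. Magureanu and A. Proutiere. Minimal exploration in structured stochastic bandits. NeurIPS, 2017.

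[3] R. Combes and A. Proutiere. Unimodal bandits: regret lower bounds and optimal algorithms. ICML, 2014.

[4] C. Trinh, E. Kaufmann, C. Vernade and R. Combes. Solving Bernoulli rank-one bandits with unimodal Thompson sampling. ALT, 2020.

[5] H. Saber, P. Ménard and O.-A. Maillard. Indexed minimum empirical divergence for unimodal bandits. NeurIPS, 2021.

[6] O. Avner, S. Mannor and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. ICML, 2012.

[7] G. Owen. Multilinear extensions of games. Management Science, 1972.

[8] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM Journal on Computing, 2014.

[9] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.

[10] J. Zimmert and T. V. Marinov. Incentive-compatible bandits: importance weighting no more. arXiv:2405.06480, 2024.

[11] J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

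[12] C. Zhao, S. Ito and S. Li. Heavy-tailed linear bandits: adversarial robustness, best-of-both-worlds, and beyond. arXiv:2508.13679, 2025.

[13] C. Rouyer and Y. Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. COLT, 2020.

[14] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.

[15] C. Kim, J. Lee and M. Oh. Follow-the-perturbed-leader for decoupled bandits: best-of-both-worlds and practicality. ICML, 2026. arXiv:2510.12152.

[16] T. Jin, J. Liu and H. Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. NeurIPS, 2023.

[17] S. Kakade and A. Ng. Online bounds for Bayesian algorithms. NeurIPS, 2004.

[18] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## A Auxiliary Lemmas

**Lemma 1.** *Let $c>0$, let $\delta_a>0$ for $a\ne*$, and put $h=\sum_{a\ne*}1/\delta_a$. Define*
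$$\lambda_t=\max_{p}\ \frac{c(1-p_*)/\sqrt t-\sum_{a\ne*}\delta_ap_a^{3/2}}{\sum_ap_a^{3/2}},$$
*where $p$ ranges over probability vectors. Then $\lambda_t\ge0$ and $\sum_{t\ge1}\lambda_t\le10c^2h$.*

*Proof.* The choice $p=e_*$ shows that $\lambda_t\ge0$. For $\lambda>0$ let $\varphi(\lambda)=\sum_{a\ne*}(\delta_a+\lambda)^{-2}$. If $\lambda_t>\lambda$, then some $p$, with $x=1-p_*$, satisfies
$$\frac{cx}{\sqrt t}>\sum_{a\ne*}(\delta_a+\lambda)p_a^{3/2}+\lambda(1-x)^{3/2}\ge\frac{x^{3/2}}{\sqrt{\varphi(\lambda)}}+\lambda(1-x)^{3/2},$$
where the last step is Hölder's inequality. The first term on the right gives $x<c^2\varphi/t$.

If $x\ge\frac12$, this implies $t<2c^2\varphi$. If $x<\frac12$, the second term gives $c^3\varphi\,t^{-3/2}>2^{-3/2}\lambda$, that is, $t<2c^2(\varphi/\lambda)^{2/3}$. Hence
$$\sum_t\lambda_t=\int_0^\infty\#\{t:\lambda_t>\lambda\}\,d\lambda\le2c^2\int_0^\infty\Big(\varphi+(\varphi/\lambda)^{2/3}\Big)d\lambda .$$
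We have $\int_0^\infty\varphi=h$. Since $\varphi\le h^2$, we have $\int_0^{1/h}(\varphi/\lambda)^{2/3}\le3h$. By Hölder's inequality again,
$$\int_{1/h}^\infty(\varphi/\lambda)^{2/3}\le\Big(\int_0^\infty\varphi\Big)^{2/3}\Big(\int_{1/h}^\infty\lambda^{-2}\Big)^{1/3}=h .$$
The three contributions add up to $5h$. ∎

For a positive probability vector $p$ on $K$ arms, put $Z=\sum_ap_a^{3/2}$, $q_a=p_a^{3/2}/Z$, and
$$u=p_*^{-1/2},\quad V=u-1,\quad W=\sum_a\sqrt{p_a}-1,\quad G=\frac1Z-1,\quad S=\sum_{a\ne*}\sqrt{p_a},\quad x=1-p_* .$$

**Lemma 2.** *The following inequalities hold.*

- *(a) $K^{-1/2}\le Z\le1$, and $p_a\sqrt{p_b}\le Z$ for all $a,b$.*
- *(b) $0\le G\le W\le S$ and $G\le\frac32\,x/Z$.*
- *(c) $u(1-q_*)\le3V$ and $u(1-p_*)\le2V$.*
- *(d) $(1+\epsilon)^{-1/2}\le1-\frac\epsilon2+\frac23\epsilon^2$ for all $\epsilon\ge-\frac12$.*

*Proof.* Clearly $Z\le1$ and $p_a\sqrt{p_b}\le\max_ip_i^{3/2}\le Z$. Cauchy–Schwarz gives $1/Z\le\sum_a\sqrt{p_a}\le\sqrt K$. Also $\sqrt{p_*}\le1$ and $1-Z\le1-p_*^{3/2}\le\frac32x$. This proves (a) and (b).

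Since $q_*\ge p_*^{3/2}$, we have $u(1-q_*)\le u-u^{-2}$. Also $u(1-p_*)=u-u^{-1}$. Both functions of $u$ are concave, and their tangents at $u=1$ give (c).

The second derivative of $(1+\epsilon)^{-1/2}$ is decreasing, so the first-order Taylor remainder divided by $\epsilon^2$ is decreasing. At $\epsilon=-\frac12$ it equals $4\sqrt2-5<\frac23$, which gives (d). ∎

**Lemma 3.** *Let $\mathbf v$ be uniform on $[K]^L$ and let $M(\mathbf a)=\#\{\ell:a_\ell=v_\ell\}$. Suppose the rewards are Gaussian with mean $\gamma M(\mathbf a)$ and variance 1. Put $m=\lfloor2^{-13}\gamma^{-2}\rfloor$ and $n=\lfloor m(K-1)/16\rfloor$. Then, for every algorithm and every $1\le t\le n$,*
$$\mathbb P\big[M(\mathbf A_t)\ge3L/4\big]\le2e^{-L/64}.$$

*Proof.* Given $\mathbf v$, draw a decoy $w_\ell$ uniformly from $[K]\setminus\{v_\ell\}$ for each $\ell$, independently of each other and of the game. Let $S_\ell=\{v_\ell,w_\ell\}$, and consider only rounds $1,\dots,t$.

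The *winner* of factor $\ell$ is the first element of $S_\ell$ to be played $m$ times. If there is none, the winner is the $\ell$-th coordinate of $\mathbf A_t$, provided that it lies in $S_\ell$. Otherwise the factor has no winner. Let $E$ be the event that $v_\ell$ wins in at least $5L/8$ factors.

**Step 1: reduction to $E$.** Condition on $\mathbf v$ and the history. In each factor at most $(K-1)/16$ arms are played $m$ times, so each decoy is such an arm with probability at most $1/16$. By Markov's inequality, with probability at least $\frac12$ this happens in at most $L/8$ factors. In every other factor where $\mathbf A_t$ agrees with $\mathbf v$, the winner is $v_\ell$. Hence
$$\mathbb P[E]\ge\tfrac12\,\mathbb P[M(\mathbf A_t)\ge3L/4].$$

**Step 2: a symmetric model.** For $z\in\mathbb R^{2L}$, indexed by the pairs $(\ell,a)$ with $a\in S_\ell$, define a game with unit-variance Gaussian rewards as follows. An arm $a\in S_\ell$ contributes $\gamma z_{\ell,a}$ to the mean during its first $m$ plays, and $\gamma\mathbb 1\{a=v_\ell\}$ afterwards. All other arms contribute 0. The true game corresponds to $z^0_{\ell,a}=\mathbb 1\{a=v_\ell\}$. Let $\mathbb Q$ be the law obtained when $z\sim\mathcal N(0,64I)$ is drawn independently of $\mathbf v$ given the sets $S_\ell$.

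Under $\mathbb Q$, given $z$ and the sets $S_\ell$, the $v_\ell$ are independent and uniform on $S_\ell$. The value of $v_\ell$ affects no reward until the winner of factor $\ell$ has been determined. We may therefore draw $v_\ell$ at that moment, and it then equals the winner with conditional probability $\frac12$. The number of factors won by $v_\ell$ is thus dominated by a $\mathrm{Binomial}(L,\frac12)$ variable. Hoeffding's inequality gives $\mathbb Q[E]\le e^{-L/32}$.

**Step 3: change of measure.** We use a pointwise bound for Gaussian mixtures, of the kind familiar from Bayesian online regression [17]. Fix $\mathbf v$, $\mathbf w$ and a history. Its likelihood has the form
$$\Lambda(z)\propto\exp\Big(-\tfrac12\sum_{i\le t}\big(r_i-b_i-\gamma\langle x_i,z\rangle\big)^2\Big),$$
where $b_i$ and $x_i\in\{0,1\}^{2L}$ do not depend on $z$, and $\sum_i\|x_i\|^2\le2Lm$. Let $y\sim\mathcal N(0,64I)$. Shifting by $z^0$, using $\|z^0\|^2=L$, and applying Jensen's inequality gives
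$$\mathbb E\Lambda(y)=\mathbb E\Big[e^{-\langle z^0,y\rangle/64-L/128}\,\Lambda(z^0+y)\Big]\ge\Lambda(z^0)\,e^{-L/128-32\gamma^2\sum_i\|x_i\|^2}\ge\Lambda(z^0)\,e^{-L/64}.$$
Therefore $\mathbb P[E]\le e^{L/64}\,\mathbb Q[E]\le e^{-L/64}$. Step 1 completes the proof. ∎

## B Proof of Theorem 1

We drop the index $t$, mark the quantities of round $t+1$ with a prime, and use the notation of Lemma 2.

**Step 1: moments of the update.** We have $p'_a=p_a(1+\epsilon_a)$, where
$$\epsilon_a=\theta\Big(1-\frac{\sqrt{p_a}}Z\Big)+\zeta\Big(\mathbb 1\{X=a\}-\frac{p_X\sqrt{p_a}}Z\Big).$$
By Lemma 2(a), the two brackets are at most $\sqrt K$ and $1$ in absolute value. Since $\theta\sqrt K\le\frac18$, we get $|\epsilon_a|\le\frac38$. The update preserves the sum of the coordinates, so $p'$ is a positive probability vector. It also follows that all potentials below are bounded at each fixed time.

Let $\tilde m_a$ be the conditional mean, given $X=a$, of $Y$ clipped at the level $b=\sqrt{p_a}/(4\eta)$. Let $\tilde g_a=\tilde m_*-\tilde m_a$. Then $\mathbb E_t[\zeta\mathbb 1\{X=a\}]=\eta\sqrt{p_a}\,\tilde m_a$, so
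$$\mathbb E_t\epsilon_a=\theta\Big(1-\frac{\sqrt{p_a}}Z\Big)+\eta\sqrt{p_a}\,\big(\langle q,\tilde g\rangle-\tilde g_a\big).\tag{8}$$

From $(|y|-b)_+\le y^2/(4b)$ and (2) we get $|\tilde m_a-m_a|\le\eta/\sqrt{p_a}$. Hence $\tilde g_a\ge g_a-\eta(u+p_a^{-1/2})$ for $a\ne*$, while $\tilde g_*=g_*=0$. By Lemma 2(c),
$$\langle q,\tilde g\rangle\ge\langle q,g\rangle-\eta\Big(3V+\frac xZ\Big),\qquad\langle p,\tilde g\rangle\ge\langle p,g\rangle-\eta(2V+S).\tag{9}$$

For the second moment, note that $\mathbb E_t[\zeta^2\mathbb 1\{X=a\}]\le\eta^2$. Lemma 2(a) gives $p_a^2p_*/Z^2\le q_a$, so
$$\sum_a\Big(\mathbb 1\{a=*\}-\frac{p_a\sqrt{p_*}}Z\Big)^2\le(1-q_*)^2+\sum_{a\ne*}q_a\le2(1-q_*).$$
Also $u(1-\sqrt{p_*}/Z)=V-G$. Using $(y+z)^2\le2y^2+2z^2$, we obtain
$$u\,\mathbb E_t\epsilon_*^2\le2\theta^2\sqrt K\,|V-G|+4\eta^2u(1-q_*)\le\frac\theta4(V+G)+12\eta^2V .$$

**Step 2: drift of the potentials.** Lemma 2(d) gives $V'\le V-\frac u2\epsilon_*+\frac23u\epsilon_*^2$. By (8), $u\,\mathbb E_t\epsilon_*=\theta(V-G)+\eta\langle q,\tilde g\rangle$. Together with the second-moment bound, this yields
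$$\mathbb E_tV'\le\Big(1-\frac\theta3+8\eta^2\Big)V+\frac{2\theta}3G-\frac\eta2\langle q,\tilde g\rangle.\tag{10}$$
From $\sqrt{1+\epsilon}\le1+\epsilon/2$ and (8),
$$\mathbb E_tW'\le W+\frac\theta2(W-G)+\frac\eta2\big(\langle q,\tilde g\rangle-\langle p,\tilde g\rangle\big).\tag{11}$$

Let $\beta=\eta_t/\eta_{t-1}=\sqrt{1-1/n_t}$. Our choice of parameters ensures that
$$1-\frac\theta3+\frac{19}2\eta^2\le1-\frac{0.7}{n_t}\le\beta,\qquad\qquad1-\beta+\frac{2\theta}3\le\theta .$$
Substitute (9) into (10), and into the sum of (10) and (11). With Lemma 2(b) we get
$$\mathbb E_tV'\le\beta V+\Big(\theta+\frac{\eta^2}2\Big)\frac xZ-\frac\eta2\langle q,g\rangle,$$
$$\mathbb E_t[V'+W']\le\beta(V+W)+\Big(\theta+\frac{\eta^2}2\Big)S-\frac\eta2\langle p,g\rangle .$$

Define $\Phi_t=2V_t/\eta_{t-1}$ and $\Psi_t=2(V_t+W_t)/\eta_{t-1}$. Both are nonnegative, with $\Phi_1\le46K$ and $\Psi_1\le92K$. Multiplying the last two inequalities by $2/\eta_t$ and using $2\theta_t/\eta_t+\eta_t\le33/\sqrt t$ gives
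$$\langle q_t,g_t\rangle\le\Phi_t-\mathbb E_t\Phi_{t+1}+\frac{33}{\sqrt t}\cdot\frac{1-p_t(*)}{Z_t},\tag{12}$$
$$\langle p_t,g_t\rangle\le\Psi_t-\mathbb E_t\Psi_{t+1}+\frac{33}{\sqrt t}\sum_{a\ne*}\sqrt{p_t(a)} .\tag{13}$$

**Step 3: self-bounding.** Sum (13) over $t\le\tau$. The potentials telescope in expectation because $\{t\le\tau\}\in\mathcal F_{t-1}$. Applying
$$33\sqrt{\frac{p_t(a)}{t}}\le\frac12p_t(a)g_t(a)+\frac{33^2}{2t\,g_t(a)}$$
and rearranging gives (3).

Next let $Q_T=\mathbb E\sum_{t\le T}\langle q_t,g_t\rangle$. By (12) and $g_t\ge\delta$,
$$Q_T=2Q_T-Q_T\le92K+\mathbb E\sum_{t\le T}\frac{66(1-p_t(*))/\sqrt t-\sum_{a\ne*}\delta(a)p_t(a)^{3/2}}{Z_t}.$$
Lemma 1 with $c=66$ bounds the sum uniformly in $T$. Letting $T\to\infty$ gives (4). ∎

## C Proof of Theorem 3

Epoch $j$ lasts between $2^j$ and $2^{j+1}$ rounds, so it suffices to bound the regret of the first $J=\lceil\log_2(T+1)\rceil$ epochs.

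Call the lifetime of a candidate a *trial*. At most $1+\log_2J$ trials begin in these epochs. At each adoption we may draw in advance independent reward sequences for all neighbors and for all future epochs of the candidate. Probabilities concerning a trial are conditional on the history at its adoption.

**Step 1: rounds of SIA.** Let $\tau_J\le2^{J+1}$ be the number of SIA rounds in the first $J$ epochs. For the analysis, let SIA run on forever after epoch $J$, and let $\mathcal F_{t-1}$ contain everything that happened before its $t$-th round. Then $\tau_J$ is a stopping time, and (6) and (7) remain valid. These rounds therefore cost at most
$$C\kappa H+CH\,\mathbb E\log(1+\tau_J).$$

**Step 2: wrong candidates.** Charge $2\Delta(\mathbf c)$ to every round of a trial. A candidate adopted in epoch $i$ is a uniform choice among $2^i$ anchors, and the first epoch of its trial has at most $2^{i+2}$ rounds. By (6), the expected charge of all first epochs is at most $C\kappa H$.

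A candidate $\mathbf c\ne\mathbf a^*$ has a neighbor $\mathbf b$ with $\mu(\mathbf b)>\mu(\mathbf c)$. It survives epoch $j$ only if $\mathrm{LCB}_j>\mu(\mathbf c)$, or if $\mathrm{UCB}_j(\mathbf b)<\mu(\mathbf b)$ for some sample size. By the sub-Gaussian tail bound and a union bound over sample sizes, this has probability at most
$$\pi_j=e^{-j}+2^{1-j}j^{-2}.$$
The later epochs of a trial adopted in epoch $i$ thus have expected charge at most $\sum_{j>i}4\cdot2^{j+2}\pi_j\le C/i$. Summing over $i=1,2,4,\dots$ gives a constant.

**Step 3: expensive neighbors.** For a neighbor $\mathbf b=(a,\mathbf c_{-\ell})$ let $d=\mu(\mathbf c)-\mu(\mathbf b)$. Playing it costs $\Delta(\mathbf c)+d$, which Step 2 covers unless $d>\Delta(\mathbf c)$. In that case we call $\mathbf b$ *expensive* and charge an extra $d$ per play.

An expensive neighbor has $a\ne a_\ell^*$ and $2d>\Delta(\mathbf b)\ge\Delta_\ell(a)$. So $\sum1/d\le2H$, where the sum runs over the expensive neighbors of $\mathbf c$. If $\mathbf c=\mathbf a^*$, all neighbors are expensive and $\sum1/d=H^*$.

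Fix $\varepsilon\in(0,\frac14]$. Suppose an expensive neighbor with $n$ earlier samples is played in epoch $j$. Then at least one of the following holds, since otherwise $\mathrm{UCB}_j(\mathbf b)<\mu(\mathbf c)-2\varepsilon d\le\mathrm{LCB}_j$:

- (i) $\bar r_j<\mu(\mathbf c)-\varepsilon d$;
- (ii) $n\ge1$ and $\hat\mu_n(\mathbf b)>\mu(\mathbf b)+\varepsilon d$;
- (iii) $2^j<2j/(\varepsilon d)^2$;
- (iv) $n=0$ or $n\le2\log(2^jj^2n^2)/((1-3\varepsilon)d)^2$.

The expected number of plays of $\mathbf b$ of types (i) and (ii) in one trial is at most
$$\sum_{j\ge1}2^je^{-2^j\varepsilon^2d^2/2}+\sum_{n\ge1}e^{-n\varepsilon^2d^2/2}\le\frac6{(\varepsilon d)^2}.$$
Over all neighbors and trials, their expected extra charge is at most $12H\varepsilon^{-2}(1+\log_2J)$.

Let $j'$ be the last epoch of the trial, capped at $J$. There are at most $4j'/(\varepsilon d)^2$ plays of $\mathbf b$ of type (iii). Since $n\le2^{j'+1}$ and $d\le2$, there are at most $Cj'/d^2$ plays of type (iv). Every trial but the last ends before the next adoption, and adoptions occur at distinct powers of two. Hence the values $j'$ of all trials sum to at most $3J$. The total extra charge $D_J$ of types (iii) and (iv) therefore satisfies $D_J\le CH\varepsilon^{-2}J$ on every sample path.

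Collecting Steps 1–3 gives
$$\mathrm{Reg}_T\le C\kappa H+CH\,\mathbb E\log(1+\tau_J)+12H\varepsilon^{-2}(1+\log_2J)+\mathbb ED_J.\tag{14}$$
With $\varepsilon=\frac14$ this is at most $CH(\kappa+\log T)$.

**Step 4: the limit.** We claim that almost surely the algorithm ends in an infinite trial with candidate $\mathbf a^*$.

By (6) and $\Delta(\mathbf c)\ge1/H$ for $\mathbf c\ne\mathbf a^*$, the expected number of wrong adoptions is finite. Each wrong candidate is eventually discarded because $\pi_j\to0$.

If $\mathbf a^*$ is discarded in epoch $j$, then some neighbor is played in that epoch with $n\ge2^j/N-1$ earlier samples. For all sufficiently large $j$ this rules out (iii) and (iv), so (i) or (ii) holds. For a given trial this has probability at most $c_1e^{-c_22^j}$, where $c_1,c_2>0$ depend only on the instance and $\varepsilon$. There are at most $j$ possible adoption epochs. By the Borel–Cantelli lemma, $\mathbf a^*$ is discarded only finitely often. Every discard is followed by a new adoption, so the claim follows.

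Consequently $\tau_J$ is almost surely bounded in $J$. Since $\log(1+\tau_J)\le CJ$, dominated convergence gives $\mathbb E\log(1+\tau_J)=o(J)$.

In the final trial, type (iii) occurs finitely often. Type (iv) requires $n=O(J)$, and hence $n\le(2\log2+o(1))J/((1-3\varepsilon)d)^2$. Thus, almost surely,
$$\limsup_{J\to\infty}\frac{D_J}{J\log2}\le\frac{2H^*}{(1-3\varepsilon)^2}.$$
As $D_J/J$ is uniformly bounded, the reverse Fatou lemma gives the same bound for $\mathbb ED_J$. Divide (14) by $\log T\sim J\log2$, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

## D Proof of Theorem 4

We use $\mathbf v$, $M$ and $n$ from Lemma 3. If $C_0$ is large, then $L$ is large and $\gamma$ is small, so that $2^{-19}(K-1)/\gamma^2\le n\le K/\gamma^2$.

**Step 1: the instances.** Let $b=(\kappa-1)L\gamma/4$ and
$$\mu_{\mathbf v}(\mathbf a)=\gamma M(\mathbf a)+b\,\mathbb 1\{M(\mathbf a)\ge3L/4\}.$$
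The means lie in $[0,1]$. Correcting one coordinate gains at least $\gamma$, and exactly $\gamma$ when all other coordinates are wrong. So all atomic gaps equal $\gamma$.

An action with $k\le L/4$ wrong coordinates has regret $\gamma k$. An action with $k>L/4$ wrong coordinates has regret $\gamma k+b$, which lies between $\kappa L\gamma/4$ and $\kappa\gamma k$. Hence $\mu_{\mathbf v}\in\mathcal C$.

**Step 2: the term $\kappa\bar H$.** Let $\mathbb P$ and $\mathbb P'$ be the joint laws of a uniform $\mathbf v$ and the first $n$ rounds, under the means $\gamma M$ and $\mu_{\mathbf v}$ respectively. Let $\nu$ be the number of these rounds with $M(\mathbf A_t)\ge3L/4$.

Lemma 3 gives $\mathbb E_{\mathbb P}\nu\le2ne^{-L/64}$. For $C_0$ large enough, it follows that $\mathbb P[\nu\ge n/2]\le\frac14$ and
$$\mathrm{KL}(\mathbb P,\mathbb P')=\frac{b^2}2\,\mathbb E_{\mathbb P}\nu\le\kappa^2L^2Ke^{-L/64}\le\frac18 .$$
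Pinsker's inequality now gives $\mathbb P'[\nu<n/2]\ge\frac12$. For $T\ge K/\gamma^2\ge n$, the regret averaged over $\mathbf v$ is therefore at least
$$\frac12\cdot\frac n2\cdot\frac{\kappa L\gamma}4\ge2^{-23}\kappa\bar H .$$

**Step 3: the term $\bar H\log T$.** This step is the standard two-instance argument. Let $R=\sup_{\mathcal C}\mathrm{Reg}_T$ and $T\ge\bar H^4$. Fix $\mathbf v$, a factor $\ell$ and an arm $a\ne v_\ell$, and let $T_{\ell,a}$ be the number of plays of that arm.

The additive instances $\gamma M$ and $\gamma M+2\gamma\mathbb 1\{a_\ell=a\}$ both belong to $\mathcal C$. The regret is at least $\gamma T_{\ell,a}$ in the first and at least $\gamma(T-T_{\ell,a})$ in the second. The Bretagnolle–Huber inequality [18, Theorem 14.2] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for any laws $P,Q$ and any event $E$. With $E=\{T_{\ell,a}\ge T/2\}$ it gives
$$2R\ge\frac{\gamma T}4\exp\big(-2\gamma^2\,\mathbb ET_{\ell,a}\big),$$
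where the expectation is under the first instance. Solving for $\mathbb ET_{\ell,a}$ and summing over all suboptimal atomic arms yields
$$R\ge\gamma\sum_{\ell}\sum_{a\ne v_\ell}\mathbb ET_{\ell,a}\ge\frac{\bar H}2\log\frac{\gamma T}{8R}.$$

Suppose that $R\le\bar H\log T$, as otherwise there is nothing to prove. Since $\gamma\ge1/\bar H$ and $T\ge\bar H^4$ is large, we have $\gamma T/(8R)\ge\sqrt T/(8\log T)\ge T^{1/4}$. Hence $R\ge\frac18\bar H\log T$.

Finally, $\bar H^4\ge K/\gamma^2$, so Step 2 applies at the same horizon. Averaging the two lower bounds completes the proof. ∎
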